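\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathcal O}
\newcommand{\leqdef}{\vcentcolon=}
\newcommand{\rd}{{\rm d}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\allowdisplaybreaks

\title{Convergent normal approximations with sharp error bounds\\ for the Student distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the squared normal deviate of the Student distribution with $\nu>1/2$ degrees of freedom is given by a Stieltjes continued fraction in $(\nu-1/2)^{-2}$. Its convergents yield normal approximations of every order $m\ge0$. They bound the Student survival function alternately from above and from below, and they converge to it uniformly on the real line for each fixed $\nu>1/2$. The maximal error of order $m$ is at most $M_m(\nu-1/2)^{-2m-2}$, with an explicit and best possible constant $M_m$. For $\nu\ge1$, we also determine the maximal error up to universal factors, jointly in $m$ and $\nu$. Convergent upper and lower bounds for the percentage points follow.
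\end{abstract}

\section{Introduction}\label{sec:intro}

The Student $t_\nu$ distribution has density and survival function
\begin{equation}\label{eq:density}
f_\nu(x)=\frac{\Gamma(\frac{\nu+1}{2})}{\sqrt{\nu\pi}\,\Gamma(\frac{\nu}{2})}\Big(1+\frac{x^2}{\nu}\Big)^{-\frac{\nu+1}{2}},\qquad S_\nu(a)=\int_a^\infty f_\nu(x)\,\rd x .
\end{equation}
Let $\phi$ and $\Psi$ be the standard normal density and survival function. To approximate $S_\nu(a)$ by a value of $\Psi$ is to approximate the \emph{normal deviate}
\[
z(a)\leqdef\Psi^{-1}(S_\nu(a)).
\]
We assume throughout that $\nu>1/2$, and we use the variables
\begin{equation}\label{eq:n.w}
n\leqdef\nu-\frac12,\qquad w_a\leqdef\sgn(a)\sqrt{n\log\Big(1+\frac{a^2}{\nu}\Big)}.
\end{equation}
They go back to \citet{Wallace}, whose bounds include $z(a)\ge w_a$ for $a\ge0$. \citet{Hill} based an algorithm on the first terms of the asymptotic series
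\begin{equation}\label{eq:Hill}
z(a)\sim w+\frac{w^3+3w}{48n^2}-\frac{4w^7+33w^5+240w^3+855w}{23040\,n^4}+\cdots,\qquad w=w_a,
\end{equation}
with a rational adjustment of the last term retained.

Our first aim (Lemma~\ref{lem:rep}) is to replace \eqref{eq:Hill} by an exact formula. We prove that, when $w_a$ is held fixed, $z(a)^2/w_a^2-1$ is the Stieltjes transform in $n^2$ of a positive density, and we bound this density from both sides.

Our second aim (Theorem~\ref{thm:survival}) is to construct normal approximations of $S_\nu$ of all orders and to find their maximal errors. The closest earlier result is Theorem~1 of \citet{Ouimet}, which refines a bound of \citet{SS}. There, up to three polynomial corrections are made to the argument of $\Psi$. The maximal errors of the four resulting approximations are stated to be at most
\begin{equation}\label{eq:Ouimet}
\frac{0.1376\ldots}{\nu}+\OO(\nu^{-2}),\quad \frac{0.3530\ldots}{\nu^2}+\OO(\nu^{-3}),\quad \frac{0.7581\ldots}{\nu^3}+\OO(\nu^{-4}),\quad \OO(\nu^{-4}),
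\end{equation}
as $\nu\to\infty$, with unspecified constants in the remainders.\footnote{That statement needs some care. With one correction, the argument of $\Psi$ tends to $-\infty$ as $a\to\infty$, so the maximum has to be restricted to the bulk of the distribution. Also, the sign of the third correction should be reversed. We do not use \eqref{eq:Ouimet} below.} For the uncorrected approximation, \citet{Pinelis} proved that $|S_\nu-\Psi|<0.158\ldots/\nu$ for all $\nu\ge4$, with the best constant. Computable error bounds for asymptotic expansions were obtained by \citet{SF} for scale mixtures, a class that contains $t_\nu$, and by \citet{UAF} for short Cornish--Fisher expansions. \citet{GST} derived a uniform asymptotic expansion of $S_\nu$ to all orders.

The higher-order results just mentioned concern truncated asymptotic series. The approximations built here converge for every fixed $\nu>1/2$. Each of them is a one-sided bound on $(0,\infty)$, and each comes with a uniform error bound that holds for all $\nu>1/2$ with the best constant. For example, a single correction already reaches the last rate in \eqref{eq:Ouimet}:
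\begin{equation}\label{eq:example}
\sup_{a\in\R}\bigg|S_\nu(a)-\Psi\bigg(w_a\sqrt{1+\frac{w_a^2+3}{24n^2}}\bigg)\bigg|\le\frac{0.0124}{(\nu-1/2)^4}\qquad\text{for all }\nu>1/2 .
\end{equation}
With about $\nu$ corrections, the error is exponentially small in $\nu$. Convergent expansions of $S_\nu$ of other types, such as hypergeometric series, are classical (see \citealp{GST}), but they are not normal approximations.

Our third aim (Theorem~\ref{thm:points}) is to enclose the percentage points of $t_\nu$ between convergent upper and lower bounds, computed from the normal percentage points. The upper bound of order $0$ is Wallace's inequality; see also \citet{FM}.

\begin{notation}
We write $(x)_k=x(x+1)\cdots(x+k-1)$, and $\HH$ is the open upper half-plane. Complex powers are taken with the argument in $(-\pi,\pi]$. The letters $C$ and $\kappa$ denote positive universal constants. A subscript, as in $\kappa_w$ or $\OO_y(\cdot)$, indicates dependence on a parameter.
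\end{notation}

\section{Convergent normal approximations to the Student distribution}\label{sec:main}

We begin with the coefficients of the square of the series \eqref{eq:Hill}. Write
\[
\sqrt{\frac{t}{\sinh t}}=\sum_{k\ge0}h_kt^{2k}=1-\frac{t^2}{12}+\frac{t^4}{160}-\frac{61\,t^6}{120960}+\cdots .
\]
With $y=w^2/2$, let $U=\sum_{k\ge1}(-1)^{k-1}c_k(w)\e^k$ be the formal power series that solves
\begin{equation}\label{eq:formal}
\int_0^U\frac{e^{-yu}}{\sqrt{1+u}}\,\rd u=-\frac{\sum_{k\ge1}h_k(\frac12)_{2k}\,\e^k\sum_{j=1}^{2k}y^{j-1}/(\frac12)_j}{\sum_{k\ge0}h_k(\frac12)_{2k}\,\e^k}.
\end{equation}
The left-hand side is $U$ plus higher powers of $U$, and the coefficient of $U^j$ is a polynomial in $y$ of degree $j-1$. By induction, $c_k$ is uniquely determined and is a polynomial in $w^2$ of degree at most $2k-1$. The first three are
\begin{align*}
c_1&=\frac{w^2+3}{24},\qquad c_2=\frac{2w^6+14w^4+105w^2+405}{5760},\\
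c_3&=\frac{16w^{10}+176w^8+2214w^6+20664w^4+127575w^2+433755}{2903040}.
\end{align*}

\begin{lemma}[Stieltjes representation]\label{lem:rep}
For every $w>0$, there is a continuous function $\rho_w:(0,\infty)\to(0,\infty)$ such that, for all $\nu>1/2$ and $a>0$ with $w_a=w$,
\begin{equation}\label{eq:rep}
\frac{z(a)^2}{w^2}=1+\int_0^\infty\frac{\rho_w(\tau)}{n^2+\tau^2}\,\rd\tau .
\end{equation}
For some $\kappa_w>0$, this function satisfies
\begin{equation}\label{eq:rho.bounds}
\frac{\kappa_w\,\tau}{\sinh\pi\tau}\le\frac{w\phi(w)}{2}\,\rho_w(\tau)\le\frac{7\,\tau}{\sinh\pi\tau},\qquad \tau>0,
\end{equation}
and its even moments are
\begin{equation}\label{eq:moments}
\int_0^\infty\tau^{2k-2}\rho_w(\tau)\,\rd\tau=c_k(w),\qquad k\ge1 .
\end{equation}
\end{lemma}

The proof shows that $z^2$ is a Pick function of $n^{-2}$, that is, a holomorphic map of $\HH$ into its closure. Establishing such a property from boundary values and a maximum principle, or from a conformal mapping, is a known method; see \citet{BP} and \citet{Pedersen} for functions related to $\Gamma$. The limiting case $a\to0$ is classical. There, $z(a)^2/w_a^2$ tends to $\frac2n\Gamma(\frac{\nu+1}2)^2/\Gamma(\frac\nu2)^2$, which is represented by Brouncker's continued fraction; see \citet{Khrushchev}.

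By \eqref{eq:rho.bounds} and \eqref{eq:moments}, the series $U$ diverges for all $w>0$ and $\e\ne0$. We therefore convert it into a continued fraction,
\begin{equation}\label{eq:S.fraction}
c_1\e-c_2\e^2+c_3\e^3-\cdots=\cfrac{b_1\e}{1+\cfrac{b_2\e}{1+\cfrac{b_3\e}{1+\cdots}}}\,,
\end{equation}
so that $b_1=c_1$, $b_2=c_2/c_1$, $b_3=c_3/c_2-c_2/c_1$, and so on. As we will see, Lemma~\ref{lem:rep} implies that each $b_k(w)$ is well defined, continuous and positive for $w>0$. It is a rational function of $w^2$. Set $V_0(w)\leqdef1$ and
\[
V_m(w)\leqdef1+\cfrac{b_1(w)/n^2}{1+\cfrac{b_2(w)/n^2}{\ddots\;+\cfrac{b_m(w)/n^2}{1}}}\,,\qquad m\ge1 .
\]
The approximation of order $m$ is $\Psi(z_m(a))$, where $z_m(a)\leqdef w_a\sqrt{V_m(|w_a|)}$ and $z_m(0)\leqdef0$. Explicitly, with $w=w_a$,
\[
z_0=w,\qquad z_1=w\sqrt{1+\frac{c_1}{n^2}},\qquad z_2=w\sqrt{1+\frac{c_1^2}{c_1n^2+c_2}} .
\]
Its maximal error is
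\[
E_m(\nu)\leqdef\sup_{a\in\R}\big|S_\nu(a)-\Psi(z_m(a))\big| .
\]
We will compare it with
\begin{equation}\label{eq:Delta}
\Delta_m(n)\leqdef\frac{1}{g_{m+1}(n)}\int_0^1u^m\Big(\frac{1-u}{1+u}\Big)^n\rd u,\qquad g_{m+1}(n)\leqdef\sum_{j=0}^m2^{j+1}\binom mj\binom{n}{j+1}.
\end{equation}
The $g_k$ are the Mittag-Leffler polynomials, generated by $(\frac{1+u}{1-u})^n=1+\sum_{k\ge1}g_k(n)u^k$.

\begin{theorem}[Survival function approximations]\label{thm:survival}
Let $\nu>1/2$, $n=\nu-1/2$, and let $m\ge0$ be an integer.
\begin{enumerate}
\item[\rm(a)] \emph{Two-sided bounds.} For every $a>0$,
\begin{equation}\label{eq:nested}
\Psi(z_1(a))<\Psi(z_3(a))<\cdots<S_\nu(a)<\cdots<\Psi(z_2(a))<\Psi(z_0(a)),
\end{equation}
and
\begin{equation}\label{eq:relative}
\Big|\log\frac{S_\nu(a)}{\Psi(z_m(a))}\Big|\le\frac{w_a(1+w_a)\,c_{m+1}(w_a)}{2\,n^{2m+2}} .
\end{equation}
For $a<0$, the inequalities in \eqref{eq:nested} are reversed.

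\item[\rm(b)] \emph{Best constants.} We have
\begin{equation}\label{eq:sharp}
E_m(\nu)\le\frac{M_m}{n^{2m+2}},\qquad M_m\leqdef\sup_{w>0}\frac{w\phi(w)}{2}\,b_1(w)\cdots b_{m+1}(w)<\infty,
\end{equation}
and $n^{2m+2}E_m(\nu)\to M_m$ as $\nu\to\infty$. In particular, $M_0=0.02177\ldots$ and $M_1=0.01239\ldots$.

\item[\rm(c)] \emph{Joint dependence on $m$ and $\nu$.} There is a universal constant $\kappa>0$ such that
\begin{equation}\label{eq:joint}
E_m(\nu)\le7\,\Delta_m(n)\quad\text{for }\nu>1/2,\qquad E_m(\nu)\ge\kappa\,\Delta_m(n)\quad\text{for }\nu\ge1 .
\end{equation}
Consequently, for fixed $\nu>1/2$, we have $E_m(\nu)=\OO_\nu(m^{-(2\nu-1)})\to0$ as $m\to\infty$, and this rate is exact when $\nu\ge1$. Moreover,
\begin{equation}\label{eq:exponential}
E_m(\nu)\le2(m+1)\,33^{-m}\qquad\text{whenever }\nu\ge m+3/2 .
\end{equation}
\end{enumerate}
\end{theorem}

Since $0<w_a\le a$ for $a>0$, the right-hand side of \eqref{eq:relative} is $\OO_m((1+a)^{4m+4}/n^{2m+2})$. The relative error thus vanishes as $\nu\to\infty$ in the range $0<a=o(\sqrt\nu)$. As a numerical illustration of \eqref{eq:nested}, take $\nu=10$ and $S_\nu(a)=0.025$. Then
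\[
z_0^2\approx3.829474,\qquad z_2^2\approx3.841457,\qquad z^2\approx3.841459,\qquad z_1^2\approx3.841548 .
\]

Inverting the approximations gives bounds for the percentage points. By symmetry, it is enough to treat the upper ones.

\begin{theorem}[Percentage point approximations]\label{thm:points}
Let $\nu>1/2$ and $\alpha\in(0,1/2)$, and define $\lambda,q>0$ by $S_\nu(\lambda)=\Psi(q)=\alpha$. For every $m\ge0$, the equation $z_m(a)=q$ has a solution. Any choice of solutions $\lambda_m$ satisfies
\[
\lambda_{2j+1}<\lambda<\lambda_{2k}\quad(j,k\ge0),\qquad |S_\nu(\lambda_m)-\alpha|\le\min\Big\{\frac{M_m}{n^{2m+2}},\,7\Delta_m(n)\Big\},
\]
and $\lambda_m\to\lambda$ as $m\to\infty$. For $m\in\{0,1\}$, we have $\lambda_m=\sqrt{\nu(e^{s_m/n}-1)}$, where
\[
s_0=q^2,\qquad s_1=\frac{48n^2q^2}{24n^2+3+\sqrt{(24n^2+3)^2+96n^2q^2}} .
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

We use the following known facts.
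\begin{itemize}
\item[(F1)] (Phragm\'en--Lindel\"of principle; see \citealp[Section~2.3]{Ransford}.) Let $u$ be continuous on $\overline\HH$ and subharmonic in $\HH$, with $u\le0$ on $\R$ and $u(\e)=\OO(|\e|^{1/2})$ at infinity. Then either $u<0$ in $\HH$ or $u\equiv0$.

\item[(F2)] (Nevanlinna representation; see \citealp[Chapter~II]{Donoghue}.) Let $Y$ be continuous on $\overline\HH$ and holomorphic in $\HH$, with $\im Y\ge0$. Then $\im Y(t)/(1+t^2)$ is integrable on $\R$, and there are $A_0\in\R$ and $A_1\ge0$ such that
\[
Y(\e)=A_0+A_1\e+\frac1\pi\int_\R\Big(\frac1{t-\e}-\frac t{1+t^2}\Big)\im Y(t)\,\rd t,\qquad\e\in\HH .
\]

\item[(F3)] \citep[Theorem~1.1 and Lemma~1.2]{PinelisMills}. In the half-plane $\re\zeta\ge0$, the entire function $\Psi$ has no zeros, $\re(\phi/\Psi)>0$, and $\phi(\zeta)/\Psi(\zeta)\sim\zeta$ as $\zeta\to\infty$. Also, $\phi(x)/\Psi(x)\le x+\sqrt{2/\pi}\le x+1$ for $x\ge0$.
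\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
For $x>0$ and $\e\in\overline\HH$, put $\theta=\sqrt\e=\sigma+i\beta$, so that $\sigma,\beta\ge0$, and define
\[
K(x,\e)\leqdef\frac{e^{-x}}{\sqrt x}\prod_{j\ge1}\Big(1+\frac{\e x^2}{\pi^2j^2}\Big)^{-1/2},\qquad I(y,\e)\leqdef\int_y^\infty K(x,\e)\,\rd x,\quad y\ge0 .
\]
By Euler's product, $K(x,\e)^2=e^{-2x}\theta/\sinh\theta x$. Under the substitution $t=\frac12\log(1+x^2/\nu)$, the measure $f_\nu(x)\,\rd x$ on $(0,\infty)$ becomes a constant multiple of $e^{-nt}(\sinh t)^{-1/2}\rd t$. Hence the ratio $R(y,\e)\leqdef I(y,\e)/I(0,\e)$ satisfies, for $a>0$, $w=w_a$ and $y=w^2/2$,
\begin{equation}\label{eq:R.real}
R(y,n^{-2})=2S_\nu(a),\qquad R(y,0)=2\Psi(w).
\end{equation}
We study $R$ for complex $\e$.

\medskip\noindent\emph{Step 1: continuity and growth.}
Let $\omega_\beta(x)\leqdef(\beta/|\sin\beta x|)^{1/2}$, with $\omega_0(x)\leqdef x^{-1/2}$. Since $\sinh\sigma x\ge\sigma x\ge\sigma\,\omega_\beta(x)^{-2}$, we have
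\begin{equation}\label{eq:sinh}
|\sinh\theta x|^2=\sinh^2\sigma x+\sin^2\beta x\ge|\theta|^2\omega_\beta(x)^{-4},
\end{equation}
and so $|K(x,\e)|\le e^{-x}\omega_\beta(x)$. For $\beta>0$, we have $\omega_\beta(x)^{-2}\ge\frac2\pi\operatorname{dist}(x,\frac\pi\beta\mathbb Z)$. The integral of $\omega_\beta^{3/2}$ over any unit interval is therefore $\OO((1+\beta)^{3/4})$, which gives
\begin{equation}\label{eq:omega}
\int_0^\infty e^{-x}\omega_\beta(x+y)^{3/2}\,\rd x\le C(1+\beta)^{3/4},\qquad y,\beta\ge0 .
\end{equation}
Thus, for $\e$ in a bounded set, the functions $e^xK(x,\e)$ are uniformly integrable with respect to $e^{-x}\rd x$. At each point of $\overline\HH$, the function $K(x,\cdot)$ is continuous for all but countably many $x$. It follows that $I$ is continuous on $[0,\infty)\times\overline\HH$. It is holomorphic in $\e\in\HH$ by Morera's theorem, and $|I(y,\e)|\le C(1+|\theta|)^{1/2}$ by H\"older's inequality.

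For $\e>0$, the substitution $u=e^{-2\theta x}$ gives
\[
I(0,\e)=(2\theta)^{-1/2}B\Big(\frac1{2\theta}+\frac14,\frac12\Big),
\]
where $B$ is the beta function. The identity extends analytically to $\overline\HH\setminus\{0\}$, where $\re(1/\theta)\ge0$. Since also $I(0,0)=\sqrt\pi$, the function $I(0,\cdot)$ has no zeros in $\overline\HH$. Hence $R$ is continuous on $[0,\infty)\times\overline\HH$ and holomorphic in $\e\in\HH$, and
\begin{equation}\label{eq:R.growth}
R(y,\e)=\OO(|\e|^{1/2}),\qquad\e\to\infty .
\end{equation}

For $y>0$, let $N(y,\e)\leqdef I(y,\e)/K(y,\e)$. As $1/K(y,\cdot)$ is continuous on $\overline\HH$, so is $N(y,\cdot)$. The equality in \eqref{eq:sinh} shows that, for $\e\in\HH$,
\[
\frac{|\sinh\theta y|^2}{|\sinh\theta(x+y)|^2}\le\max\Big\{1,\frac{\sin^2\beta y}{\sin^2\beta(x+y)}\Big\}\le\max\{1,y^2\omega_\beta(x+y)^4\}.
\]
Hence $|K(x+y,\e)/K(y,\e)|\le e^{-x}\{1+\sqrt y\,\omega_\beta(x+y)\}$, and \eqref{eq:omega} yields
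\begin{equation}\label{eq:N.growth}
N(y,\e)=\OO_y(|\e|^{1/4}),\qquad\e\to\infty .
\end{equation}

\medskip\noindent\emph{Step 2: values on the negative axis.}
Let $\e=-1/\tau^2$ with $\tau>0$, and put $T\leqdef\pi\tau$ and $r\leqdef e^{-T}$. We omit $\e$ from the notation in this step. We have $|K(x)|=e^{-x}|\tau\sin(x/\tau)|^{-1/2}$. For $x\notin T\mathbb Z$, exactly $\lfloor x/T\rfloor$ of the numbers $1+\e x^2/(\pi j)^2$ are negative, and each contributes the phase $-i$. Therefore
\[
K>0\ \text{ on }(0,T),\qquad K(x+T)=-ir\,K(x).
\]
With $J\leqdef\int_0^TK(x)\,\rd x$, a geometric series gives $I(0)=J/(1+ir)$. Write $y=jT+s$ with $j=\lfloor y/T\rfloor$, and let $p\leqdef J^{-1}\int_0^sK(x)\,\rd x\in[0,1)$. Then $I(y)=(-ir)^j(I(0)-pJ)$, that is,
\begin{equation}\label{eq:spiral}
R(y)=(-ir)^j\,(1-p-ipr).
\end{equation}
In particular, $0<|R(y)|<1$ for $y>0$. Moreover, $N(y)=0$ if $y>0$ and $s=0$, while
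\begin{equation}\label{eq:N.boundary}
\im N(y)=\frac{\im I(0)}{K(s)}=-\frac{rJ}{(1+r^2)K(s)}<0\qquad\text{if }s>0 .
\end{equation}

\medskip\noindent\emph{Step 3: $-\log R$ takes values in the first quadrant.}
Let $y>0$. For $\e\ge0$, we have $N>0$ and $0<R<1$. Together with Step~2, \eqref{eq:R.growth} and \eqref{eq:N.growth}, this allows us to apply (F1) to $\im N(y,\cdot)$ and to $|R(y,\cdot)|-1$. Neither function vanishes identically, so
\[
\im N(y,\e)<0\quad\text{and}\quad|R(y,\e)|<1,\qquad\e\in\HH .
\]
The first inequality shows that $I(y,\e)\ne0$ in $\HH$. Thus $R$ has no zeros on the convex set $[0,\infty)\times\overline\HH$, and there is a unique continuous function $L$ on this set with $R=e^{-L}$ and $L(0,\cdot)=0$. It is holomorphic in $\e\in\HH$, and for such $\e$,
\[
L(y,\e)=\int_0^y\frac{\rd x}{N(x,\e)}
\]
has positive imaginary part. We conclude that
\begin{equation}\label{eq:quadrant}
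\re L(y,\e)>0\quad\text{and}\quad\im L(y,\e)\ge0,\qquad y>0,\ \e\in\overline\HH .
\end{equation}
For $\e\ge0$, $L$ is real. For $\e=-1/\tau^2$, following the argument of \eqref{eq:spiral} continuously from $y=0$ gives
\begin{equation}\label{eq:ell}
\ell\leqdef\im L(y,-1/\tau^2)=\frac{j\pi}2+\arctan\frac{pr}{1-p}>0,\qquad y>0 .
\end{equation}

\medskip\noindent\emph{Step 4: inversion of the normal tail.}
Let $D\leqdef\{\re\zeta>0\}$ and $F(\zeta)\leqdef\int_0^\zeta\phi/\Psi$ for $\zeta\in\overline D$, so that $e^{-F}=2\Psi$. By (F3), every difference quotient of $F$ on the convex set $\overline D$ has positive real part. Hence $F$ is injective. Taking the two points to be conjugate, we see also that $\im F(\zeta)$ has the sign of $\im\zeta$.

We claim that $F(D)\supset D$. By (F3), $F(\zeta)\sim\zeta^2/2$ as $\zeta\to\infty$. On the imaginary axis, $\re(2\Psi)=1$, so $\re F\le0$ there. If $F(\zeta_k)\to\xi\in D$ with $\zeta_k\in D$, then the sequence $(\zeta_k)$ is bounded and has no limit point on the imaginary axis, so $\xi\in F(D)$. The nonempty open set $F(D)\cap D$ is therefore closed in $D$, which proves the claim.

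Let $G:D\to D$ be the inverse of $F$, and put $\Lambda\leqdef G^2/2$. Since $\im\Lambda=\re G\cdot\im G$, the sign of $\im\Lambda(\xi)$ is that of $\im\xi$. With $\zeta=G(\xi)$,
\[
\Lambda'(\xi)=\frac{\zeta\Psi(\zeta)}{\phi(\zeta)}=\zeta\int_0^\infty e^{-\zeta t-t^2/2}\,\rd t=1-\int_0^\infty te^{-\zeta t-t^2/2}\,\rd t .
\]
Thus $|\Lambda'|\le2$ on $D$ and $\Lambda'>0$ on $(0,\infty)$. If $\xi\to\infty$, then $\zeta\to\infty$, and $\Lambda'(\xi)\to1$ by (F3). For $\xi\in D$ with $\im\xi>0$, we have $\im\Lambda(\xi)=\int_0^{\im\xi}\re\Lambda'(\re\xi+it)\,\rd t$, and therefore
\begin{equation}\label{eq:Lambda}
0<\frac{\im\Lambda(\xi)}{\im\xi}\le2,\qquad \frac{\im\Lambda(\xi)}{\im\xi}\longrightarrow
\begin{cases}1&\text{as }\im\xi\to\infty,\\ \Lambda'(\xi_0)>0&\text{as }\xi\to\xi_0\in(0,\infty).\end{cases}
\end{equation}

From now on, fix $w>0$ and $y=w^2/2$. By \eqref{eq:quadrant}, the function
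\[
Y(\e)\leqdef\Lambda(L(y,\e))
\]
is continuous on $\overline\HH$, holomorphic in $\HH$ and real on $[0,\infty)$, and $\im Y\ge0$. By \eqref{eq:R.real}, we have $Y(0)=y$, and $Y(n^{-2})=z(a)^2/2$ when $w_a=w$. Define
\[
\rho_w(\tau)\leqdef\frac{2\tau}{\pi y}\,\im Y(-1/\tau^2).
\]
This function is continuous, and it is positive by \eqref{eq:ell} and \eqref{eq:Lambda}.

\medskip\noindent\emph{Step 5: proof of \eqref{eq:rho.bounds}.}
We keep the notation of Step~2, and first show that
\begin{equation}\label{eq:ell.bound}
\frac{\phi(w)}w\,\ell\,\sinh T\le2\sqrt{2\pi}.
\end{equation}
Suppose that $y\ge T$. Then $j\ge1$ and $\ell\le(j+1)\pi/2\le\pi y/T$. Using $\phi(w)/w=e^{-y}/(2\sqrt{\pi y})$, $\sinh T/T\le\sinh y/y$ and $1-e^{-2y}\le\min\{1,2y\}\le\sqrt{2y}$, we get
\[
\frac{\phi(w)}w\,\ell\,\sinh T\le\frac{\sqrt\pi\,(1-e^{-2y})}{4\sqrt y}<1 .
\]

Suppose now that $y<T$. For $0\le t<1$, we have $\arctan\frac t{1-t}\le2t$, because the derivative of the left-hand side is $1/(t^2+(1-t)^2)\le2$. Since $\int_0^y|K|=pJ$ and $\int_0^\infty|K|=J/(1-r)$, it follows that
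\[
\ell\le\frac{2pr}{1-p+pr}=\frac{2r}{1-r}\cdot\frac{\int_0^y|K|}{\int_y^\infty|K|}\le\frac2{\sinh T}\cdot\frac{\int_0^y|K|}{\int_y^\infty|K|}.
\]
For all $x$, we have $|K(x)|\ge e^{-x}x^{-1/2}$. For $0<x\le T/2$, we have $K(T-x)\le K(x)\le\sqrt{\pi/2}\,e^{-x}x^{-1/2}$. Hence
\[
\int_0^y|K|\le2\int_0^{\min\{y,T/2\}}K\le\sqrt{2\pi}\int_0^y\frac{e^{-x}}{\sqrt x}\,\rd x,\qquad\text{and so}\qquad \frac{\int_0^y|K|}{\int_y^\infty|K|}\le\sqrt{2\pi}\,\frac{1-2\Psi(w)}{2\Psi(w)} .
\]
By (F3),
\[
\frac{\phi(w)}w\cdot\frac{1-2\Psi(w)}{2\Psi(w)}\le\frac{(1+w)\min\{1,w\}}{2w}\le1,
\]
and \eqref{eq:ell.bound} is proved. Together with \eqref{eq:Lambda}, it gives the upper bound in \eqref{eq:rho.bounds}:
\[
\frac{w\phi(w)}2\rho_w(\tau)\le\frac{4\tau}\pi\cdot\frac{\phi(w)}w\,\ell\le\frac{8\sqrt{2\pi}}\pi\cdot\frac\tau{\sinh\pi\tau}\le\frac{7\tau}{\sinh\pi\tau}.
\]

For the lower bound, it suffices to show that the positive continuous function $\tau\mapsto\im Y(-1/\tau^2)\sinh T$ has positive limits at $0$ and at $\infty$. As $\tau\to0$, \eqref{eq:ell} gives $\ell\to\infty$ and $\ell\sinh T\to\pi y/2$. As $\tau\to\infty$, eventually $j=0$, and continuity at $\e=0$ gives $L\to F(w)>0$ and $1-p=\re R\to2\Psi(w)$. Hence $\ell\sinh T\to(1-2\Psi(w))/(4\Psi(w))>0$. In both cases, \eqref{eq:Lambda} shows that $\im Y/\ell$ has a positive limit, as required.

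\medskip\noindent\emph{Step 6: proof of \eqref{eq:rep}.}
We apply (F2) to $Y$. Since $\im Y=0$ on $[0,\infty)$, the representation remains valid for $\e>0$. It is also valid at $\e=0$, by dominated convergence, because \eqref{eq:rho.bounds} makes $\im Y(t)/|t|$ integrable near $0$. Subtracting the value at $0$ and substituting $t=-1/\tau^2$, we obtain, for $\e>0$,
\begin{equation}\label{eq:Y.rep}
Y(\e)-y=A_1\e+\frac1\pi\int_{-\infty}^0\frac{\e\,\im Y(t)}{t(t-\e)}\,\rd t=A_1\e+y\int_0^\infty\frac{\e\,\rho_w(\tau)}{1+\e\tau^2}\,\rd\tau .
\end{equation}
For $\e>0$, the inequalities $t\le\sinh t\le e^t/2$ give
\[
I(0,\e)\le\sqrt\pi,\qquad I(y,\e)\ge\frac{\sqrt{2\theta}}{1+\theta/2}\,e^{-(1+\theta/2)y}.
\]
As $\Lambda(0+)=0$ and $\Lambda'\le2$, we get $A_1\e\le Y(\e)\le2L(y,\e)=\OO_y(\sqrt\e)$ as $\e\to\infty$. Thus $A_1=0$, and \eqref{eq:Y.rep} with $\e=n^{-2}$ is \eqref{eq:rep}.

\medskip\noindent\emph{Step 7: proof of \eqref{eq:moments}.}
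Let $\e\downarrow0$. By \eqref{eq:rho.bounds}, all moments of $\rho_w$ are finite, so \eqref{eq:Y.rep} gives the asymptotic expansion
\begin{equation}\label{eq:U.asymp}
U(\e)\leqdef\frac{Y(\e)}y-1\sim\sum_{k\ge1}(-1)^{k-1}\e^k\int_0^\infty\tau^{2k-2}\rho_w(\tau)\,\rd\tau .
\end{equation}
Since $R(y,\e)=2\Psi(w\sqrt{1+U(\e)})$, we have
\begin{equation}\label{eq:U.eq}
2\Psi(w)-R(y,\e)=\sqrt{\frac y\pi}\,e^{-y}\int_0^{U(\e)}\frac{e^{-yu}}{\sqrt{1+u}}\,\rd u .
\end{equation}
The function $\sqrt{t/\sinh t}$ is bounded on $\R$ and analytic at $0$. For each $k$, it therefore differs from $\sum_{j<k}h_jt^{2j}$ by $\OO_k(t^{2k})$ on all of $\R$, and we may integrate term by term. After integration by parts,
\[
I(y,\e)\sim\sum_{k\ge0}h_k\e^k\int_y^\infty e^{-x}x^{2k-1/2}\,\rd x=\sum_{k\ge0}h_k(\tfrac12)_{2k}\,\e^k\bigg\{2\sqrt\pi\,\Psi(w)+\sqrt y\,e^{-y}\sum_{j=1}^{2k}\frac{y^{j-1}}{(\frac12)_j}\bigg\},
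\]
and likewise $I(0,\e)\sim\sqrt\pi\sum_{k\ge0}h_k(\frac12)_{2k}\e^k$. Inserting these expansions in \eqref{eq:U.eq} shows that the series in \eqref{eq:U.asymp} solves \eqref{eq:formal}. The formal solution is unique, so \eqref{eq:moments} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:survival}]
The functions $z$ and $z_m$ are odd, so it suffices to consider $a>0$. For each $\nu$, the variable $w=w_a$ then ranges over all of $(0,\infty)$.

\medskip\noindent\emph{Step 1: the remainder of a Stieltjes fraction.}
This step is classical; see \citet[Chapter~III]{Szego}. Let $\mu$ be a symmetric positive measure on $\R$ with infinite support and finite moments. Its monic orthogonal polynomial $\pi_m$ has real zeros and the parity of $m$. With $b_1=\mu(\R)$, there are positive numbers $b_2,b_3,\ldots$ such that
\[
\pi_{k+1}(\tau)=\tau\pi_k(\tau)-b_{k+1}\pi_{k-1}(\tau)\quad(k\ge1),\qquad\int\pi_m^2\,\rd\mu=b_1\cdots b_{m+1}\le\int\tau^{2m}\,\rd\mu .
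\]
The $b_k$ are quotients of products of positive Hankel determinants of the moments. The $m$-th convergent of $b_1/(\zeta-b_2/(\zeta-\cdots))$ is
\[
\mathcal C_m(\zeta)=\frac1{\pi_m(\zeta)}\int\frac{\pi_m(\zeta)-\pi_m(\tau)}{\zeta-\tau}\,\mu(\rd\tau).
\]
By this formula and orthogonality, for $\zeta\notin\R$,
\[
\int\frac{\mu(\rd\tau)}{\zeta-\tau}-\mathcal C_m(\zeta)=\frac1{\pi_m(\zeta)}\int\frac{\pi_m(\tau)}{\zeta-\tau}\,\mu(\rd\tau)=\frac1{\pi_m(\zeta)^2}\int\frac{\pi_m(\tau)^2}{\zeta-\tau}\,\mu(\rd\tau).
\]
Take $\zeta=-in$ and divide by $in$. The number $\mathcal C_m(-in)/(in)$ is the $m$-th convergent of the fraction in \eqref{eq:S.fraction} at $\e=n^{-2}$, formed with the present $b_k$. By symmetry,
\begin{equation}\label{eq:remainder}
\int\frac{\mu(\rd\tau)}{n^2+\tau^2}-\frac{\mathcal C_m(-in)}{in}=(-1)^me_m(\mu),
\end{equation}
where
\begin{equation}\label{eq:e.m}
e_m(\mu)\leqdef\frac1{|\pi_m(in)|^2}\int\frac{\pi_m(\tau)^2}{n^2+\tau^2}\,\mu(\rd\tau)=\frac{(-1)^m}{n\,\pi_m(-in)}\int\frac{\pi_m(\tau)}{n-i\tau}\,\mu(\rd\tau).
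\end{equation}
Since the zeros of $\pi_m$ are real, $|\pi_m(in)|\ge n^m$. Hence
\begin{equation}\label{eq:e.bound}
0<n^{2m+2}e_m(\mu)\le b_1\cdots b_{m+1},\qquad\lim_{n\to\infty}n^{2m+2}e_m(\mu)=b_1\cdots b_{m+1}.
\end{equation}

We also have
\begin{equation}\label{eq:extremal}
e_m(\mu)=\min_P\int\frac{P(\tau)^2}{n^2+\tau^2}\,\mu(\rd\tau),
\end{equation}
where $P$ ranges over the real polynomials of degree at most $m$, with the parity of $m$, such that $|P(in)|=1$. Indeed, let $P_*=\pi_m/|\pi_m(in)|$. After a possible change of sign, $P$ agrees with $P_*$ at $\pm in$. Then $P-P_*=(n^2+\tau^2)W$ with $\deg W\le m-2$, and orthogonality shows that the integral in \eqref{eq:extremal} equals $e_m(\mu)+\int(n^2+\tau^2)W^2\,\rd\mu$. The only minimizers are thus $\pm P_*$, which have degree exactly $m$. It follows that $e_{m+2}(\mu)<e_m(\mu)$. It also follows that $e_m(\mu)\le A\,e_m(\mu')$ whenever $\mu\le A\mu'$ for a constant $A>0$.

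\medskip\noindent\emph{Step 2: proof of {\rm(a)} and {\rm(b)}.}
Apply Step~1 to $\mu_w(\rd\tau)\leqdef\frac12\rho_w(|\tau|)\,\rd\tau$. By \eqref{eq:moments}, \eqref{eq:remainder} and \eqref{eq:e.bound}, the $m$-th convergent agrees with the series in \eqref{eq:S.fraction} up to $\OO_{m,w}(\e^{m+1})$, for every $m$. The recurrence coefficients of $\mu_w$ are therefore the $b_k(w)$ of Section~\ref{sec:main}, which are thus well defined, positive and continuous for $w>0$. By \eqref{eq:rep} and \eqref{eq:remainder}, the ratio $V\leqdef z(a)^2/w^2$ satisfies
\[
V-V_m(w)=(-1)^me_m(\mu_w).
\]
Hence $1=V_0<V_2<\cdots<V<\cdots<V_3<V_1$, which is \eqref{eq:nested}.

By the mean value theorem for $v\mapsto\Psi(w\sqrt v)$,
\begin{equation}\label{eq:MVT}
|S_\nu(a)-\Psi(z_m(a))|=\frac{w\,\phi(w\sqrt v)}{2\sqrt v}\,e_m(\mu_w)\qquad\text{for some }v\in\Big[1,1+\frac{c_1(w)}{n^2}\Big].
\end{equation}
The prefactor is at most $w\phi(w)/2$, so \eqref{eq:e.bound} gives the inequality in \eqref{eq:sharp}. The constant $M_m$ is finite because $b_1\cdots b_{m+1}\le c_{m+1}$ and $c_{m+1}$ is a polynomial. If $w$ is fixed and $n\to\infty$, then $v\to1$, so
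\[
\liminf_{\nu\to\infty}n^{2m+2}E_m(\nu)\ge\frac{w\phi(w)}2\,b_1(w)\cdots b_{m+1}(w).
\]
Taking the supremum over $w$ proves that $n^{2m+2}E_m(\nu)\to M_m$.

For $m=0$, the function to be maximized is $w\phi(w)c_1(w)/2$, whose only positive critical point is $w=3^{1/4}$. For $m=1$, it is $w\phi(w)c_2(w)/2$, whose only positive critical point is the root $w=1.4736\ldots$ of $2w^8+35w^4+90w^2=405$. These points give the stated values of $M_0$ and $M_1$, and hence \eqref{eq:example}.

Finally, by (F3), the derivative of $v\mapsto\log\Psi(w\sqrt v)$ has absolute value at most $w(1+w\sqrt v)/(2\sqrt v)\le w(1+w)/2$ for $v\ge1$. Since $e_m(\mu_w)\le c_{m+1}(w)/n^{2m+2}$, this proves \eqref{eq:relative}.

\medskip\noindent\emph{Step 3: the comparison measure.}
Let $\mu_*(\rd\tau)\leqdef\tau\,\rd\tau/(2\sinh\pi\tau)$, which is a Meixner--Pollaczek weight. We show that
\begin{equation}\label{eq:e.star}
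e_m(\mu_*)=\Delta_m(n).
\end{equation}
Differentiating the classical formula $\int_0^\infty\sin(t\tau)/\sinh(\pi\tau)\,\rd\tau=\frac12\tanh(t/2)$ gives $\int e^{it\tau}\mu_*(\rd\tau)=\frac14\sech^2(t/2)$ for $|\im t|<\pi$. Put $P_m(s)\leqdef(m+1)g_{m+1}(s)/(2s)$. Differentiating the generating function of the $g_k$, we find
\[
\sum_{m\ge0}P_m(s)u^m=\frac{e^{2s\artanh u}}{1-u^2}.
\]
So $P_m$ is a polynomial of degree $m$ with the parity of $m$. For real $t$ and small $u$,
\[
\int\frac{e^{-2i\tau\artanh u}}{1-u^2}\,e^{it\tau}\mu_*(\rd\tau)=\frac{\sech^2(t/2-\artanh u)}{4(1-u^2)}=\frac{\sech^2(t/2)}{4\,(1-u\tanh(t/2))^2}.
\]
The exponential decay of $\mu_*$ allows us to compare Taylor coefficients in $u$, which gives
\begin{equation}\label{eq:Fourier}
\int P_m(-i\tau)\,e^{it\tau}\mu_*(\rd\tau)=\frac{m+1}4\tanh^m(t/2)\sech^2(t/2).
\end{equation}
The right-hand side vanishes to order $m$ at $t=0$. Hence $P_m(-i\tau)$ is orthogonal to all polynomials of lower degree, and is a multiple of $\pi_m(\tau)$. Its value at $\tau=-in$ is $(-1)^mP_m(n)$. Using $(n-i\tau)^{-1}=\int_0^\infty e^{-nt+it\tau}\rd t$ and \eqref{eq:Fourier} in the last expression of \eqref{eq:e.m}, we obtain
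\[
e_m(\mu_*)=\frac{m+1}{4nP_m(n)}\int_0^\infty e^{-nt}\tanh^m(t/2)\sech^2(t/2)\,\rd t .
\]
The substitution $u=\tanh(t/2)$ turns this into \eqref{eq:e.star}.

\medskip\noindent\emph{Step 4: proof of {\rm(c)}.}
By \eqref{eq:rho.bounds}, \eqref{eq:extremal} and \eqref{eq:e.star},
\[
\kappa_w\,\Delta_m(n)\le\frac{w\phi(w)}2\,e_m(\mu_w)\le7\,\Delta_m(n).
\]
The upper bound in \eqref{eq:joint} now follows from \eqref{eq:MVT}. For the lower bound, choose $a$ with $w_a=1$. If $\nu\ge1$, then $n\ge1/2$, and $v\le5/3$ in \eqref{eq:MVT} because $c_1(1)=1/6$. Therefore
\[
E_m(\nu)\ge\frac{\phi(\sqrt{5/3})}{\sqrt{5/3}\,\phi(1)}\,\kappa_1\,\Delta_m(n).
\]

Fix $n>0$ and let $m\to\infty$. Darboux's method, applied to $(\frac{1+u}{1-u})^n$, gives $g_{m+1}(n)\sim2^nm^{n-1}/\Gamma(n)$. The integral in \eqref{eq:Delta} concentrates at $u=1$, so it is asymptotic to $2^{-n}B(m+1,n+1)\sim2^{-n}\Gamma(n+1)m^{-n-1}$. Thus
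\[
\Delta_m(n)\sim\Gamma(n)\,\Gamma(n+1)\,(2m)^{-2n}.
\]
Since $2n=2\nu-1$, this proves the assertions on the rate of convergence in $m$.

Now let $n\ge m+1$. Then $\binom n{j+1}\ge\binom{m+1}{j+1}\ge\binom mj$ for $0\le j\le m$, and the Cauchy--Schwarz inequality gives
\[
g_{m+1}(n)\ge2\sum_{j=0}^m2^j\binom mj^2\ge\frac{2(1+\sqrt2)^{2m}}{m+1}.
\]
The maximum of $u(1-u)/(1+u)$ on $[0,1]$ is $(1+\sqrt2)^{-2}$, so the integrand in \eqref{eq:Delta} is at most $(1+\sqrt2)^{-2m}(1-u)$. Hence $\Delta_m(n)\le\frac14(m+1)(1+\sqrt2)^{-4m}$. As $(1+\sqrt2)^4>33$, \eqref{eq:exponential} follows from \eqref{eq:joint}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
The function $z_m$ is odd and continuous on $(0,\infty)$, where $0<z_0\le z_m\le z_1$. It therefore tends to $0$ as $a\downarrow0$ and to $\infty$ as $a\to\infty$. So a solution $\lambda_m$ exists, and every solution is positive. Since $\Psi(z_m(\lambda_m))=\alpha$, \eqref{eq:nested} shows that $S_\nu(\lambda_m)<\alpha$ for even $m$ and $S_\nu(\lambda_m)>\alpha$ for odd $m$. As $S_\nu$ is strictly decreasing, this gives $\lambda_{2j+1}<\lambda<\lambda_{2k}$.

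Next, $|S_\nu(\lambda_m)-\alpha|\le E_m(\nu)$, so the error bound follows from \eqref{eq:sharp} and \eqref{eq:joint}. Because $E_m(\nu)\to0$ and $S_\nu^{-1}$ is continuous, $\lambda_m\to\lambda$.

Finally, in the variable $s=w_a^2$, the equations $z_0(a)=q$ and $z_1(a)=q$ read $s=q^2$ and $s+s(s+3)/(24n^2)=q^2$. Their positive roots are $s_0$ and $s_1$, and \eqref{eq:n.w} gives the formulas for $\lambda_0$ and $\lambda_1$.
\end{proof}

\end{document}
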